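\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\Var}{\mathrm{Var}}
\allowdisplaybreaks

\begin{document}

\title{The Minimal Degree for Recovering Many Latent Partitions in Network Formation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a logistic network formation model with $n$ nodes and $p=o(n)$ dyadic covariates, in which the coefficient of each covariate has its own latent partition into two communities. Memberships are uniform, mutually independent, and independent of the covariates and fixed effects. We ask how large the maximal conditional expected degree must be for all $p$ partitions to be exactly recoverable, when the covariate distribution and the coefficients are as favorable as possible. If all link probabilities are within a constant factor of each other, the degree must be at least of order $p\log(n/p)$. Without this restriction, the minimal degree is of order
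\[
\log n+\sqrt{p\log n}+\frac{p\log\log(n/p)}{\log(n/p)},
\]
and it is attained with bounded covariates and diverging coefficients. Let $p_0=(\log n)^3/(\log\log n)^2$. For $p=o(p_0)$ we find the exact constant and attain it in polynomial time. For $p/p_0\to\infty$ we find it among coefficient matrices with equal diagonal entries. In particular, the largest number of partitions recoverable at degree $c\log n$ jumps from about $1.44\log n$ to about $7.64\log n$ as $c$ crosses one.
\end{abstract}

\section{Introduction}

People choose their contacts on the basis of many characteristics, and those who care about one characteristic need not be those who care about another. Ma, Su and Zhang (2020) capture this with a logistic network formation model in which the coefficient of every dyadic covariate may have its own latent community structure. They prove exact recovery when the expected degree is a large multiple of $\log n$. Their analysis is written for one covariate, with an extension indicated for several, and the order $\log n$ is needed already in the stochastic block model (SBM). The room for improvement therefore lies in how much is recovered at a given degree. How many different partitions can be read off a single sparse network? How fast must the degree grow with their number $p$?

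We answer these questions for two-community partitions with independent uniform memberships that are also independent of the covariates and fixed effects. Throughout, $p=o(n)$, and the degree $d$ is a bound on the expected degree of a node given its own characteristics and memberships. The lower bounds hold for every distribution of covariates and fixed effects built from i.i.d.\ node and pair variables, and for all values of the coefficients. They thus describe the best case, and they apply even if the fixed effects and coefficients are known.

Ma, Su and Zhang (2020) assume that all link probabilities are of the same order. We show that this forces $d\gtrsim p\log(n/p)$. Under that assumption, their result at logarithmic degree cannot be extended to any diverging number of partitions. Our main results concern the model without that assumption, where much more is possible. Table \ref{tab} gives the minimal degree. It is attained by an explicit design with bounded covariates and diverging coefficients.

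\begin{table}[h]
\caption{The minimal degree, up to a factor $1+o(1)$. Here $p_0=(\log n)^3/(\log\log n)^2$, and $D$ and $\rho$ are defined in \eqref{eq:D}. The constant in the last row is proved for coefficient matrices with equal diagonal entries. For general matrices in that row, and for $p\asymp p_0$, we determine the order only.}\label{tab}
\centering\medskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l}
\hline\hline
Number of partitions & Minimal degree\\ \hline
$1\le p\le\log_2n$ & $(\log n+p\log2)/2$\\
$\log_2n\le p\le(\log n)/D(1/2)$ & $\log n$\\
$(\log n)/D(1/2)\le p=O(\log n)$ & $(\log n)/\{2\rho(p^{-1}\log n)\}$\\
$\log n\ll p\ll p_0$ & $\sqrt{p(\log n)/8}$\\
$p_0\ll p\ll n$ & $p\log\log(n/p)/\log_2(n/p)$\\ \hline\hline
\end{tabular}
\end{table}

Three obstructions produce these rates. The first is that an isolated node may remain isolated under a second membership vector. The second is that reversing one membership of one node may change none of its links. The third involves many memberships of a node at once. It makes the last row exceed, by a factor of order $\log\log(n/p)$, the bound $2p/\log_2(n/p)$ suggested by counting the bits in a sparse graph. Its source is the linear index: apart from what a link says about each membership separately, it carries very little information.

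Three lines of earlier work are relevant. The first concerns exact recovery of a single partition. Abbe, Bandeira and Hall (2016), Mossel, Neeman and Sly (2016) and Abbe and Sandon (2015) find the sharp thresholds in SBMs. Asadi et al.\ (2026) and Gaudio and Jin (2026) are recent extensions to node attributes and observed distances. From this literature we borrow the ideas of testing one node with the others revealed, and of correcting an almost exact solution node by node. For $p=1$, our value $\frac12\log n$ corresponds to the noiseless case of the censored model of Abbe et al.\ (2014).

The second concerns node labels in a large alphabet. The closest result we know is that of Chen, Suh and Goldsmith (2016), who recover group-valued labels from noisy pairwise differences. Our model with i.i.d.\ covariates and equal-diagonal coefficient matrices is an instance with alphabet size $2^p$. Their conditions concern a given channel and match up to constants when the alphabet is of polynomial size, that is, when $p=O(\log n)$. The sufficient condition in their Theorem 1 would require $d\gtrsim p$ here. We optimize over all channels that the network model can produce, obtain exact constants, and show that the minimal degree is $o(p)$ once $p\gg\log n$.

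The third is the analysis of halfspaces of the discrete cube. We use the level-one inequality (Talagrand, 1996) in the entropic form of Impagliazzo, Moore and Russell (2014). Keller and Klein (2019) prove that this inequality is tight up to a constant factor for every halfspace of measure at most $1/2$. The last row of Table \ref{tab} needs tightness up to a small additive error, which we prove in Lemma \ref{lem:tc}. Our design combines sparse measurements, which reveal most labels, with dense measurements, which settle the rest. This idea comes from Raptor codes (Shokrollahi, 2006).

Section \ref{sec:model} sets up the model, and Section \ref{sec:lower} states the lower bounds. Section \ref{sec:design} describes the design and the estimator, whose properties are given in Section \ref{sec:upper}. Section \ref{sec:concl} lists what remains open. Proofs and technical lemmas are in the appendices.

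Notation. Logarithms are natural unless a base is shown, and $[n]=\{1,\dots,n\}$. We write $\vee$ and $\wedge$ for maximum and minimum, $\odot$ for the entrywise product, and ``w.p.a.1'' for ``with probability approaching one.'' The uniform law on $\mathcal Q=\{-1,1\}^p$ is $\mu$. A halfspace is a set $\{x\in\mathcal Q:w^\top x\ge b\}$, possibly empty. The vector $x^l$ is $x$ with coordinate $l$ reversed, and $S_m$ is a sum of $m$ independent uniform signs. Shannon entropy is $\Ent$, relative entropy is $\KL$, and the affinity of two laws is $\int\sqrt{dP\,dQ}$. Constants denoted by $C$ may change from line to line.

\section{The Model and Basic Assumptions}\label{sec:model}

\subsection{The Model}

Node $i\in[n]$ has a membership vector $z_i=(z_{1,i},\dots,z_{p,i})\in\mathcal Q$. Undirected links form according to
\begin{equation}\label{eq:model}
Y_{ij}=\one\Big\{\varepsilon_{ij}\le\Gamma_{0,ij}+\sum_{l=1}^pW_{l,ij}\,B_l(z_{l,i},z_{l,j})\Big\},\qquad i<j.
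\end{equation}
Here $\Gamma_{0,ij}$ is an edge-wise fixed effect that includes the intercept, $W_{ij}=(W_{1,ij},\dots,W_{p,ij})$ is observed, and each $B_l$ is a symmetric $2\times2$ matrix indexed by $\{-1,1\}$. This is the model of Ma, Su and Zhang (2020) with two communities for each slope. We call it \emph{label-symmetric} if $B_l(1,1)=B_l(-1,-1)$ for all $l$.

An estimator achieves \emph{exact recovery} if $(\hat z_{l,i})_{i\in[n]}=\pm(z_{l,i})_{i\in[n]}$ for every $l$, where the sign may depend on $l$. We say that exact recovery is \emph{impossible} if its probability tends to zero for every sequence of estimators. Estimators may use $Y$, $W$, $\Gamma_0$, the matrices $B_l$ and all the distributions.

\subsection{Basic Assumptions}

\begin{ass}\label{ass:dgp}
\begin{enumerate}
\item $(\Gamma_{0,ij},W_{ij})=g(X_i,X_j,e_{ij})$, where $g$ is symmetric in its first two arguments and $\{X_i\}$ and $\{e_{ij}\}_{i<j}$ are i.i.d.\ families.
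\item The $\varepsilon_{ij}$, $i<j$, are i.i.d.\ standard logistic, and the $z_i$ are i.i.d.\ with law $\mu$.
\item The four families $X$, $e$, $\varepsilon$ and $z$ are independent.
\end{enumerate}
\end{ass}

The function $g$, the laws of $X_i$ and $e_{ij}$, and the $B_l$ are arbitrary and may depend on $n$. The covariates may be unbounded and dependent across $l$. The fixed effects may be additive as in Graham (2017), interactive, or of full rank, and they may be correlated with the covariates. Some form of part 3 is needed for a best-case bound, since otherwise the covariates could simply display the memberships. A lower bound for random $z$ is also a minimax lower bound for fixed $z$.

\begin{ass}\label{ass:deg}
$1\le p=o(n)$, and $n\,\P(Y_{12}=1\mid X_1,z_1)\le d$ almost surely.
\end{ass}

We then say that the model has \emph{degree at most $d$}. A bound on the average degree alone would allow hubs. For example, take $p=1$, $X_i\sim\mathrm{Bernoulli}(h/n)$, $W_{1,ij}=X_i\vee X_j$ and the index $3(\log n)(2W_{1,ij}z_{1,i}z_{1,j}-1)$. If $h\to\infty$, however slowly, then w.p.a.1 some node is linked to exactly its own community, while the average degree is $O(h)$.

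\section{Lower Bounds on the Degree}\label{sec:lower}

Let $L=\log(n/p)$, so that $L\to\infty$.

\subsection{Link Probabilities of the Same Order}

Assumption 5.2 of Ma, Su and Zhang (2020) corresponds to the condition that, for a constant $M>1$,
\begin{equation}\label{eq:ratio}
\frac{d}{Mn}\le\P(Y_{12}=1\mid X,e,z)\le\frac dn\quad\text{almost surely.}
\end{equation}

\begin{thm}\label{thm:ratio}
Fix $M>1$.
\begin{enumerate}
\item If Assumptions \ref{ass:dgp}--\ref{ass:deg} and \eqref{eq:ratio} hold with $d\le pL/\{4\log(2M)\}$, then exact recovery is impossible.
\item There is a constant $C_M$ such that, if $C_Mp\log n\le d\le n/2$, some model satisfying Assumptions \ref{ass:dgp}--\ref{ass:deg} and \eqref{eq:ratio} admits exact recovery w.p.a.1.
\end{enumerate}
\end{thm}

For $p\le n^{1-\epsilon}$, the minimal degree under \eqref{eq:ratio} is therefore of order $p\log n$. Up to a constant, this is the cost of observing a separate network for each partition.

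\subsection{Unrestricted Link Probabilities}

For $|r|\le1$ and $x\ge0$, define
\begin{equation}\label{eq:D}
D(r)=\frac{1+r}2\log(1+r)+\frac{1-r}2\log(1-r),\qquad
\rho(x)=\max\{r\in[0,1]:D(r)\le x\}.
\end{equation}
The function $D$ is convex with $r^2/2\le D(r)\le r^2$. Hence $\rho$ is concave and nondecreasing, and $1\wedge\sqrt x\le\rho(x)\le\sqrt{2x}$. Also $\rho(x)\sim\sqrt{2x}$ as $x\to0$. Put $\rho_n=\rho(p^{-1}\log n)$ and
\begin{equation}\label{eq:dstar}
\alpha_n=\frac{\log n+\log(2^p\wedge n)}2\vee\frac{\log n}{2\rho_n},\qquad
\beta_n=\frac{p\log L}{\log_2(n/p)},\qquad d_n^*=\alpha_n\vee\beta_n.
\end{equation}
We have $\sqrt{p(\log n)/8}\le\alpha_n\le\log n\vee\sqrt{p\log n}$. It follows that $\beta_n=o(\alpha_n)$ if $p\ll p_0$ and $\alpha_n=o(\beta_n)$ if $p\gg p_0$. Table \ref{tab} lists the resulting values of $d_n^*$.

\begin{thm}\label{thm:lower}
Let Assumptions \ref{ass:dgp}--\ref{ass:deg} hold and fix $\epsilon\in(0,1)$. Exact recovery is impossible in each of the following cases:
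\begin{enumerate}
\item $d\le\{(1-\epsilon)\alpha_n\}\vee\{\beta_n/120\}$;
\item the model is label-symmetric and $d\le(1-\epsilon)d_n^*$.
\end{enumerate}
\end{thm}

We add two comments. First, the proof reveals the errors $\varepsilon_{ij}$ to the estimator, so the theorem holds for any error distribution. Second, the node variables $X_i$ make failures at different nodes dependent. Lemma \ref{lem:amp} handles this dependence for all three obstructions at once, using only the degree bound.

\section{The Design and the Estimation Algorithm}\label{sec:design}

\subsection{The Design}

The design has two parameters $d_1,d_2\ge1$, both $o(n)$. Let $\mu_t=\P(S_p\ge t)$, and let $t$ be the largest integer with the parity of $p$ such that $\mu_t\ge2d_1/n$. For large $n$ we have $1\le t\le p$. Set
\[
k=p\wedge\Big\lfloor\log_2\frac n{2d_2}\Big\rfloor,\qquad
\omega_1=\frac{d_1}{n\mu_t}\le\frac12,\qquad\omega_2=\frac{2^kd_2}n\le\frac12.
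\]
Independently for each pair, draw $s_{ij}$ from $\mu$ and choose one of three types.
\begin{enumerate}
\item With probability $\omega_1$ it is a \emph{threshold pair}, and $W_{ij}=s_{ij}/(t-1/2)$.
\item With probability $\omega_2$ it is a \emph{conjunction pair}. Draw a uniform $k$-subset $I_{ij}$ of $[p]$ and set $W_{l,ij}=s_{l,ij}\one\{l\in I_{ij}\}/(k-1/3)$.
\item Otherwise $W_{ij}=0$.
\end{enumerate}
The covariates are bounded by 2, and $W_{ij}$ reveals the type. Let $\kappa_n=9p\log n$, $\Gamma_{0,ij}=-\kappa_n$ and $B_l(x,y)=\kappa_nxy$. This model is label-symmetric. Adding a sufficiently small constant to $B_l$ would give it rank two without affecting the argument.

The index in \eqref{eq:model} always has absolute value at least $3\log n$, and $\P(|\varepsilon_{ij}|\ge3\log n)\le2n^{-3}$. Write $x_{ij}=s_{ij}\odot z_i\odot z_j$. Then w.p.a.1, for all pairs,
\begin{equation}\label{eq:clean}
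Y_{ij}=\begin{cases}
\one\{\sum_lx_{l,ij}\ge t\}&\text{for a threshold pair,}\\
\one\{x_{l,ij}=1\text{ for all }l\in I_{ij}\}&\text{for a conjunction pair,}\\
0&\text{otherwise.}
\end{cases}
\end{equation}
For every fixed $z$, the $x_{ij}$ are i.i.d.\ with law $\mu$. The model thus has degree at most $d_1+d_2+2n^{-2}$.

\subsection{The Estimation Algorithm}

\begin{enumerate}
\item For each $l$, let $G_l$ be the graph of linked conjunction pairs with $l\in I_{ij}$. Each of its edges reveals $z_{l,i}z_{l,j}=s_{l,ij}$. Label the largest component of $G_l$ accordingly, with an arbitrary overall sign.
\item Let $U_i$ be the set of $l$ for which node $i$ is still unlabeled, and let $J_0=\{i:U_i=\emptyset\}$.
\item Fill in the missing labels in one of two ways.
\begin{enumerate}
\item \emph{Node-wise completion.} For each $i\notin J_0$, try its $2^{|U_i|}$ completions and keep one that satisfies \eqref{eq:clean} on all threshold pairs $(i,j)$ with $j\in J_0$.
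\item \emph{Joint completion.} Search for a completion of all nodes that satisfies \eqref{eq:clean} on all threshold pairs.
\end{enumerate}
\end{enumerate}

\section{Statistical Properties of the Estimator}\label{sec:upper}

\begin{thm}\label{thm:upper}
Let $1\le p=o(n)$ and fix $\epsilon\in(0,1)$. In each case below, $d_1$ and $d_2$ can be chosen so that the design has degree at most $d$ and the algorithm achieves exact recovery w.p.a.1, uniformly in $z$.
\begin{enumerate}
\item $p/p_0\to0$ and $d=(1+\epsilon)d_n^*$. Here node-wise completion suffices, and the running time is polynomial in $n$, with an exponent depending only on $\epsilon$.
\item $p/p_0\to\infty$ and $d=(1+\epsilon)d_n^*$.
\item $p$ is otherwise unrestricted and $d=Cd_n^*$, where $C$ is an absolute constant.
\end{enumerate}
\end{thm}

Theorems \ref{thm:lower} and \ref{thm:upper} together prove Table \ref{tab}. The design is an extremal example, and we do not claim that a given empirical covariate distribution performs as well. It violates \eqref{eq:ratio}, as Theorem \ref{thm:ratio} shows it must when $p\to\infty$.

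At logarithmic degree, the two theorems give the number of partitions that one network can carry. Define
\[
K(c)=\frac{2c-1}{\log2}\quad\text{for }\tfrac12<c<1,\qquad
K(c)=\frac1{D(1/(2c))}\quad\text{for }c>1.
\]

\begin{cor}\label{cor}
Consider the models that satisfy Assumptions \ref{ass:dgp}--\ref{ass:deg} with $d=c\log n$. If $c<1/2$, exact recovery is impossible in all of them. If $c>1/2$, $c\ne1$ and $\epsilon>0$, then:
\begin{enumerate}
\item for $p\ge(K(c)+\epsilon)\log n$, exact recovery is impossible in all of them;
\item for $p\le(K(c)-\epsilon)\log n$, some of them admit exact recovery w.p.a.1 in polynomial time.
\end{enumerate}
\end{cor}

At $c=1$, where isolated nodes disappear in the design, $K$ jumps from $1/\log2\approx1.44$ to $1/D(1/2)\approx7.64$. For large $c$ it grows like $8c^2$.

\section{Conclusion}\label{sec:concl}

For independent uniform two-community partitions, we determined the order of the smallest degree at which $p=o(n)$ partitions can be recovered from one network. We found the exact constant for $p\ll p_0$ and, in label-symmetric models, for $p\gg p_0$. We did not find the constant for $p\asymp p_0$, and a factor of 120 remains for $p\gg p_0$ without label symmetry. When $p$ is of order $p_0$ or larger, our estimator uses exhaustive search. Whether the same degree suffices in polynomial time is left open.

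\appendix
\bigskip
\begin{center}{\LARGE Appendix}\end{center}

\section{Proofs of the Main Results}

Throughout, $q=d/n$ and $n$ is large.

\subsection{Reduction to a Single Node}

Extend the model to nodes $0,1,2,\dots$ with the same distributions, and let $\xi_i=(X_i,z_i)$. Let $H_{ij}$ be the set of $x\in\mathcal Q$ for which $i$ and $j$ would be linked if $z_i$ were replaced by $x$. The index is affine in $z_i$, so $H_{ij}$ is a halfspace. It depends only on $(X_i,\xi_j,e_{ij},\varepsilon_{ij})$, and $Y_{ij}=\one\{z_i\in H_{ij}\}$. Applying Assumption \ref{ass:deg} at each end of the pair gives
\begin{equation}\label{eq:deg}
\P(x\in H_{ij}\mid X_i)\le q\ \text{ for all }x,\qquad\E[\mu(H_{ij})\mid\xi_j]\le q.
\end{equation}

For a set of nodes $J\not\ni i$, the halfspaces $\{H_{ij}\}_{j\in J}$ cut $\mathcal Q$ into cells. Call $i$ \emph{$J$-ambiguous} if the cell of $z_i$ contains another point. Let $\chi_N$ be the probability that node $0$ is $[N]$-ambiguous. It is nonincreasing in $N$.

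Let $\phi_{i,J}$ be the permutation of $\mathcal Q$ that cycles each cell in lexicographic order. For $j\notin J\cup\{i\}$, let $F_{ij}(J)$ be the event that $H_{ij}$ contains $z_i$ or $\phi_{i,J}(z_i)$. Outside this event, a $J$-ambiguous node is also $(J\cup\{j\})$-ambiguous. We have
\begin{equation}\label{eq:F}
\P\big(F_{ij}(J)\mid\xi_i,\{H_{ij'}\}_{j'\in J}\big)\le2q,\qquad
\P\big(F_{ij}(J)\mid\{\xi_{j'}\}_{j'\in J\cup\{j\}}\big)\le2q.
\end{equation}
The first bound follows from the first part of \eqref{eq:deg}. For the second, condition also on the halfspaces of node $i$. Both $z_i$ and $\phi_{i,J}(z_i)$ are then uniform, so the second part of \eqref{eq:deg} applies.

\begin{lem}\label{lem:amp}
Let Assumptions \ref{ass:dgp}--\ref{ass:deg} hold with $d\ge1$, and fix $\delta\in(0,1]$. Suppose that $\chi_{n+\lfloor\delta n\rfloor}\ge u_n>0$ and $q\log(e/u_n)=o(u_n)$. Then exact recovery is impossible.
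\end{lem}

\begin{proof}
By telescoping, some $N\in(n,n+\lfloor\delta n\rfloor]$ satisfies $\log(\chi_{N-1}/\chi_N)\le\log(1/u_n)/\lfloor\delta n\rfloor$. This bound is $o(1)$ because $1/n\le q$. Hence
\[
\chi_{N-1}-\chi_N\le C\chi_N\log(e/u_n)/n.
\]
Choose $m$ with $mu_n\to\infty$ and $mq\to0$, so that $m=o(n)$. Let $T=[m]$ and $J=\{m+1,\dots,m+N\}$. Note that $J$ contains $[n]\setminus T$.

Let $\Pi$ be the conditional probability, given $\{\xi_j\}_{j\in J}$, that node 1 is $J$-ambiguous. Define $\Pi_j$ in the same way for $J\setminus\{j\}$. Then $\Pi_j$ does not depend on $\xi_j$, and $0\le\Pi_j-\Pi\le2q$ by the second bound in \eqref{eq:F}. The Efron--Stein inequality gives
\[
\Var(\Pi)\le\sum_{j\in J}\E(\Pi_j-\Pi)^2\le2qN(\chi_{N-1}-\chi_N)=o(\chi_N^2).
\]
Given $\{\xi_j\}_{j\in J}$, the number of $J$-ambiguous nodes in $T$ is binomial with parameters $m$ and $\Pi$. It is therefore $(1+o_p(1))m\chi_N$. By the first bound in \eqref{eq:F}, the expected number of these nodes for which $F_{ij}(J)$ occurs for some $j\in T\setminus\{i\}$ is at most $2mq\cdot m\chi_N=o(m\chi_N)$.

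Let $Z$ count the remaining $J$-ambiguous nodes in $T$, so that $Z\to\infty$ in probability. At any one of them, replacing $z_i$ by $\phi_{i,J}(z_i)\ne z_i$ leaves the network unchanged. Now reveal $X$, $e$, $\varepsilon$ and $\{z_j\}_{j\in[n]\setminus T}$ to the estimator. Exact recovery then determines $\{z_i\}_{i\in T}$ with no sign ambiguity. The posterior law of these labels is uniform on the values that reproduce $Y$, and there are at least $1+Z$ such values. The success probability is at most $\E[1/(1+Z)]\to0$.
\end{proof}

In the next two subsections we write $\sigma=z_0$, $H_j=H_{0j}$ and $Y_j=Y_{0j}$. We bound $\chi_N$ conditionally on $X_0$ and suppress this conditioning, since none of the bounds depends on $X_0$. The $H_j$ are then i.i.d.\ and independent of $\sigma$. Node 0 is ambiguous if, for some $l$, no $H_j$ separates $\sigma$ from $\sigma^l$. Conditioning on $\sigma$ and applying Jensen's inequality gives
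\begin{equation}\label{eq:flip}
\chi_N\ge(1-\iota)^N,\qquad\iota=\frac1p\sum_{l=1}^p\P(H_1\text{ separates }\sigma\text{ from }\sigma^l).
\end{equation}

\subsection{Proof of Theorem \ref{thm:ratio}}

\textbf{Part 1.} Let $R=\log(2M)$ and $\bar q=pL/(4Rn)=Le^{-L}/(4R)$. Then $q\le\bar q\to0$. Given the other variables, the index of the pair $(0,1)$ has the form $b+w^\top\sigma$. Every value of $\sigma$ has positive probability, so \eqref{eq:ratio} bounds the range of the index, and $2\sum_l|w_l|\le R$. The logistic density is at most the logistic distribution function. Hence reversing $\sigma_l$ changes the link with probability at most $2|w_l|\bar q$.

It follows that $\iota\le R\bar q/p=L/(4n)$, and \eqref{eq:flip} gives $\chi_{2n}\ge e^{-L/2}/2$. Lemma \ref{lem:amp} applies with the degree bound $n\bar q$.

\textbf{Part 2.} For each pair, choose one $l$ uniformly, let $W_{l,ij}$ be a uniform sign, and set the other covariates to zero. Choose the intercept and $B_l(x,y)\propto xy$ so that the link probability is $q$ if $W_{l,ij}z_{l,i}z_{l,j}=1$ and $q/M$ otherwise. Estimate each partition by maximum likelihood.

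A labeling that is wrong on $m\le n/2$ nodes has affinity at most $(1-c_Mq/p)^{m(n-m)}$ with the truth, where $c_M=(1-M^{-1/2})^2/2$. The affinity bounds the probability that its likelihood is at least that of the truth. The total error probability is thus at most $p\sum_{m\ge1}n^me^{-c_Mdm/(2p)}$. This tends to zero for $C_M=6/c_M$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We may take $d$ equal to the stated bound, so that $d\ge1$ and $q\to0$. If a law $\nu$ on $\mathcal Q$ has coordinate means $r_l$, subadditivity of entropy gives
\begin{equation}\label{eq:sub}
\sum_lD(r_l)\le\KL(\nu\|\mu).
\end{equation}
Let $r_l(H)$ be the coordinate means of the uniform law on $H$. Then $\sum_lD(r_l(H))\le\log(1/\mu(H))$. Terms multiplied by $\mu(H)$ are set to zero when $H$ is empty. Since $\E\mu(H_1)\le q$, concavity also gives
\begin{equation}\label{eq:mlogm}
\E[\mu(H_1)\log(1/\mu(H_1))]\le q\log(1/q).
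\end{equation}

\textbf{Step 1: isolated nodes.} Let $N'$ be the largest integer in $[0,N]$ with $(1-q)^{N'}\ge2^{1-p}$. The points outside $H_1\cup\dots\cup H_{N'}$ form one cell. This cell contains $\sigma$ with probability at least $(1-q)^{N'}$, and it equals $\{\sigma\}$ with probability at most $2^{-p}$. Hence $\chi_{N'}\ge(1-q)^{N'}/2$. By \eqref{eq:F}, $\chi_N\ge(1-2q)^{N-N'}\chi_{N'}$.

If $N'<N$, then $(1-q)^{-N'}\ge2^{p-2}$ by maximality. Using $1-2q\le(1-q)^2$, we obtain in all cases
\begin{equation}\label{eq:b1}
\chi_N\ge\tfrac18\big\{(1-q)^N\wedge2^p(1-2q)^N\big\}.
\end{equation}

\textbf{Step 2: single reversals.} The indicator of a halfspace $H$ is monotone in each coordinate. So $H$ separates $\sigma$ from $\sigma^l$ with probability $2\mu(H)|r_l(H)|$. By \eqref{eq:sub} and the convexity of $D$,
\[
\iota\le2\,\E\Big[\mu(H_1)\,\rho\Big(\frac{\log(1/\mu(H_1))}p\Big)\Big]\le2q\,\rho\Big(\frac{\log(1/q)}p\Big)\le2q\rho_n.
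\]
The middle inequality uses Jensen's inequality under the law weighted by $\mu(H_1)$, then \eqref{eq:mlogm}, and then the fact that $s\mapsto s\rho(x/s)$ is nondecreasing. By \eqref{eq:flip},
\begin{equation}\label{eq:b2}
\chi_N\ge(1-2q\rho_n)^N.
\end{equation}

\textbf{Step 3: an entropy bound for general $B_l$.} Let $\mathbf H=(H_j)_{j\le N}$, $\mathbf Y=(Y_j)_{j\le N}$ and $h_N=\Ent(\sigma\mid\mathbf H,\mathbf Y)$. The posterior law of $\sigma$ is a point mass unless node 0 is ambiguous, so
\begin{equation}\label{eq:hchi}
h_N\le\chi_N\,p\log2.
\end{equation}
Let $f_j$ be the function that Lemma \ref{lem:smooth} assigns to $H_j$. Given $(\sigma,\mathbf H)$, draw independent Bernoulli variables $\tilde Y_j$ with means $\sin^2(\pi f_j(\sigma)/2)$. Then $Y_j\le\tilde Y_j$ and $\E\tilde Y_j\le2\pi q$. Hence $\Ent(\mathbf Y\mid\tilde{\mathbf Y})\le2\pi Nq\log2\le5Nq$. By the chain rule,
\[
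h_N\ge\Ent(\sigma\mid\mathbf H,\tilde{\mathbf Y})-5Nq\ge\sum_l\Ent(\sigma_l\mid\sigma_{-l},\mathbf H,\tilde{\mathbf Y})-5Nq.
\]

Suppose a uniform sign is observed through laws $P_+$ and $P_-$ with affinity $\mathcal A$. Concavity of binary entropy and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:bit}
\Ent(\text{sign}\mid\text{observation})\ge(\log2)\int dP_+\wedge dP_-\ge\frac{\log2}2\,\mathcal A^2.
\end{equation}
For $\sigma_l$, the affinity is $\{\E[\cos(\pi\Delta_l/2)\mid\sigma_{-l}]\}^N$, where $\Delta_l=|f_1(\sigma)-f_1(\sigma^l)|$. By Lemma \ref{lem:smooth} and \eqref{eq:mlogm}, $\sum_l\E\Delta_l^2\le64q\log(1/q)$. Jensen's inequality and $\cos y\ge1-y^2/2$ now yield
\begin{equation}\label{eq:b3}
h_N\ge\frac p3\Big(1-\frac{8\pi^2q\log(1/q)}p\Big)^{2N}-5Nq.
\end{equation}

\textbf{Step 4: a sharp entropy bound under label symmetry.} Now $H_j=z_j\odot H_j^\circ$, where the halfspace $H_j^\circ$ does not depend on any membership. Put $\eta_j=\sigma\odot z_j$. The variables $\sigma,\eta_1,\dots,\eta_N$ are independent and uniform, and $Y_j=\one\{\eta_j\in H_j^\circ\}$.

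Let $\mathcal K=(H_j^\circ,Y_j)_{j\le N}$. Given $\mathcal K$, these variables remain independent, $\sigma$ is uniform, and $\eta_j$ is uniform on $H_j^\circ$ or on its complement. Let $O_l=(z_{l,j})_{j:Y_j=1}$. We have
\begin{align*}
h_N\ge\Ent(\sigma\mid\mathcal K,z_1,\dots,z_N)&=p\log2+\sum_j\Ent(\eta_j\mid\mathcal K)-\Ent(z_1,\dots,z_N\mid\mathcal K),\\
\Ent(z_1,\dots,z_N\mid\mathcal K)&\le\sum_l\Ent(O_l\mid\mathcal K)+p(\log2)\,\E\#\{j:Y_j=0\}.
\end{align*}
Expand $\Ent(\sigma_l\mid\mathcal K,O_l)$ as in the first line, sum over $l$ and subtract. With $m_1=\mu(H_1^\circ)$ and $\TC$ as in Lemma \ref{lem:tc}, the result is
\begin{equation}\label{eq:dec}
h_N\ge\sum_l\Ent(\sigma_l\mid\mathcal K,O_l)-N\E[m_1\TC(H_1^\circ)]-N\E\Big[(1-m_1)\log\frac1{1-m_1}\Big].
\end{equation}
The last expectation is at most $\E m_1\le q$. For the middle one, use Lemma \ref{lem:tc} when $m_1\ge q^2$, and use $m_1\TC\le m_1\log(1/m_1)\le\sqrt{m_1}\le q$ otherwise. The two subtracted terms therefore total at most $CNq\log\log(1/q)$.

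Given $\sigma_l$, the observation $(\mathcal K,O_l)$ consists of $N$ i.i.d.\ triples $(H_j^\circ,Y_j,Y_jz_{l,j})$. Write $r_l=r_l(H_1^\circ)$. The affinity of one triple is $1-\gamma_l$, where
\[
\gamma_l=\E\Big[m_1\Big(1-\sqrt{1-r_l^2}\Big)\Big]\le q.
\]
The entropy of a Bernoulli$(s)$ variable in bits is at most $2\sqrt{s(1-s)}$. Equivalently, $1-\sqrt{1-r^2}\le D(r)/\log2$. So \eqref{eq:sub} and \eqref{eq:mlogm} give $\sum_l\gamma_l\le q\log_2(1/q)$.

We sharpen the second inequality in \eqref{eq:bit} by the tilting argument of Shannon, Gallager and Berlekamp (1967). Let $\ell=\log(dP_+/dP_-)$, and let $\tilde\E$ refer to the law proportional to $\sqrt{dP_+dP_-}$. Under this law, $\ell$ is a sum of $N$ i.i.d.\ symmetric terms, each with second moment
\[
\frac1{1-\gamma_l}\,\E\Big[m_1\sqrt{1-r_l^2}\,\log^2\frac{1+r_l}{1-r_l}\Big]\le\frac{8\gamma_l}{1-q}.
\]
The integrand is zero when $|r_l|=1$. Otherwise the inequality follows from $r_l=\tanh v$ and $v^2\le2(\cosh v-1)$. With $y_l=N\gamma_l/(1-q)$, we get
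\[
\int dP_+\wedge dP_-=(1-\gamma_l)^N\,\tilde\E e^{-|\ell|/2}\ge\exp\big(-y_l-\sqrt{2y_l}\big).
\]
The right side is convex and decreasing in $y_l$. By \eqref{eq:bit} and \eqref{eq:dec},
\begin{equation}\label{eq:b4}
h_N\ge p(\log2)\,e^{-y-\sqrt{2y}}-CNq\log\log(1/q),\qquad y=\frac{Nq\log_2(1/q)}{p(1-q)}.
\end{equation}

\textbf{Step 5: conclusion.} By passing to subsequences, we may assume that one of the following cases holds for all $n$. In each we apply Lemma \ref{lem:amp} with $N=n+\lfloor\delta n\rfloor$.

Suppose $d=(1-\epsilon)\alpha_n$. Then $\beta_n=O(\alpha_n)$, so $p=O(p_0)$ and $d=n^{o(1)}$. Take $\delta=\epsilon/2$. Depending on which term attains the maximum in $\alpha_n$, either \eqref{eq:b1} or \eqref{eq:b2} gives $\chi_N\ge n^{-1+\epsilon/3}$. The lemma applies.

In the other two cases $d\asymp\beta_n$, so $q\le e^{-L}$ and $\log(1/q)\sim L$. It is then enough to show that $\chi_N\ge1/L$. If $d=\beta_n/120$, take $\delta=0.05$. Since $16\pi^2(\log2)(1.05)/120<0.96$, \eqref{eq:b3} gives
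\[
h_N\ge pL^{-0.96}/3-O(p(\log L)/L).
\]
If $d=(1-\epsilon)\beta_n$ and the model is label-symmetric, take $\delta=\epsilon/2$. Then $y\le(1-\epsilon/2)\log L$, and \eqref{eq:b4} gives
\[
h_N\ge pL^{-1+\epsilon/3}-O(p(\log L)^2/L).
\]
In both cases, \eqref{eq:hchi} yields $\chi_N\ge1/L$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Fix $z$. We may analyze the network defined by \eqref{eq:clean}, which equals the observed network w.p.a.1. Let $\theta=t/p$ and $\lambda=d_2k/p$. Let $\eta\in(0,1/4)$ be a small constant depending on $\epsilon$, and let $\mathcal E$ be the event in Lemma \ref{lem:conj}.

Say that a pair \emph{detects} $A\subset[p]$ if it is a threshold pair and reversing the coordinates of $x_{ij}$ in $A$ changes its link. This has probability $2\psi(|A|)d_1/n$, with $\psi$ as in Lemma \ref{lem:ball}. We will condition on the set of linked conjunction pairs and their covariates. This fixes $\mathcal E$ and the sets $U_i$. The other pairs, which we call \emph{unused}, remain independent. Each is a threshold pair with probability at least $\omega_1$, and in that case $x_{ij}$ is uniform.

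\medskip\noindent\textbf{Part 1.} Here $d_n^*=\alpha_n$ and $\log p\le3\log\log n$. Take $d_1=(1+\epsilon/2)\alpha_n$ and $d_2=\epsilon\alpha_n/4$.

If $k=p$, then $\lambda=d_2\gtrsim\log n$. Otherwise $k\asymp\log n$ and $\lambda\gtrsim\{(\log n)^3/p\}^{1/2}$. In both cases $\lambda\gg\log\log n$. Since $1-e^{-s}\ge(s\wedge1)/2$, Lemma \ref{lem:conj} gives
\begin{equation}\label{eq:U}
\P(\mathcal E,\ |U_i|\ge a)\le p^a\exp\{-\tfrac38(d_2\wedge a\lambda)\}.
\end{equation}
Taking $a=1$ and using Markov's inequality shows that $|J_0|\ge(1-\eta)n$ w.p.a.1.

There is a constant $C_\epsilon\ge1$ such that $p\ge C_\epsilon\log n$ implies $d_2\ge16\log n$. In that case \eqref{eq:U} is $o(1/n)$ at $a=\lceil\log n/\log\log n\rceil$. Thus $\max_i|U_i|\le C_\epsilon\log n$ w.p.a.1 for every $p$ under consideration. Stopping whenever this bound fails makes the running time polynomial.

On these events, every $i\notin J_0$ has at least $N=\lfloor(1-2\eta)n\rfloor$ unused pairs to $J_0$. Let $\bar\chi$ be the probability that some nonempty $A$ is detected by none of $N$ independent pairs from the design. It suffices to prove $\bar\chi=o(1/n)$. Choose $\eta$ so that $\bar d=Nd_1/n\ge(1+\epsilon/3)\alpha_n$.

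If $t=p$, then $2^p\le n$ and $\psi\equiv1$. Hence $\bar\chi\le2^pe^{-2\bar d}\le n^{-1-\epsilon/3}$.

Now let $t<p$. Then $2^p>n/(2d_1)$, so $p\to\infty$ and $\alpha_n\ge(1-o(1))\log n$. By the maximality of $t$ and the usual entropy bound for binomial coefficients,
\[
\frac{2d_1}n>\P(S_p=t+2)\ge\frac{\exp\{-pD((t+2)/p)\}}{p+1}.
\]
Thus $D((t+2)/p)\ge(1-o(1))p^{-1}\log n$. Since $\rho$ is concave and $p\rho_n\to\infty$, we get $\theta\ge(1-o(1))\rho_n$. Consequently,
\begin{equation}\label{eq:dbar}
\bar d\wedge2\theta\bar d\ge(1+\epsilon/4)\log n,\qquad\theta^2\bar d\gg\log\log n.
\end{equation}
The number of linked threshold pairs is binomial with mean $\bar d$. It is below $\gamma\bar d$ with probability at most $\exp\{-\bar d(1-\gamma+\gamma\log\gamma)\}$, which is $o(1/n)$ for a small constant $\gamma>0$. Given which threshold pairs are linked, their vectors $x_{ij}$ are independent and uniform on $\{\sum_lx_l\ge t\}$.

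Fix an integer $a_0$ with $c_0\gamma\sqrt{a_0}\ge4$. For $|A|\le a_0$, apply Lemma \ref{lem:ball}(1) to all $N$ pairs. For $|A|>a_0$, apply Lemma \ref{lem:ball}(2) to the linked ones. By \eqref{eq:dbar},
\begin{align*}
\bar\chi&\le a_0p^{a_0}e^{-2\theta\bar d}+o(1/n)+\sum_{a>a_0}p^a\exp\{-c_0\gamma\bar d(\theta\sqrt a+\theta^2a)\}\\
&\le o(1/n)+n^{-2}\sum_{a\ge1}\big(pe^{-c_0\gamma\theta^2\bar d}\big)^a=o(1/n).
\end{align*}

\medskip\noindent\textbf{Parts 2 and 3.} Suppose first that $\liminf p/p_0>0$. For an absolute constant $C_1$ chosen below, take
\[
d_1=\frac\epsilon4\beta_n+C_1\sqrt{p/L}\,\log n,\qquad d_2=(1+\epsilon/2)\beta_n.
\]
The function $\sqrt L/\log L$ is eventually increasing and $L\le\log n$, so
\begin{equation}\label{eq:extra}
\sqrt{p/L}\,\log n\le2\beta_n\sqrt{p_0/p}.
\end{equation}
Hence $d_1,d_2\le p$, $k\sim L/\log2$ and $\lambda\sim(1+\epsilon/2)\log L$.

We first bound $\theta$ from below. Let $v=\frac12\sqrt{L/p}$, which tends to zero. Since $\E e^{vS_p}\ge1$ and $\E e^{2vS_p}\le e^{L/2}$, the Paley--Zygmund inequality gives
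\[
\P\big(e^{vS_p}\ge\tfrac12\cosh^pv\big)\ge\tfrac14e^{-L/2}\ge2d_1/n.
\]
On this event $S_p\ge(1/4-o(1))\sqrt{pL}$. Thus $\theta\ge\frac15\sqrt{L/p}$. Put $u=p/k\le p/L$. By Lemma \ref{lem:ball}(2), there is an absolute constant $c_1>0$ such that
\begin{equation}\label{eq:psi}
\psi(a)\ge c_1\sqrt{aL/p}\qquad\text{for }1\le a\le2u.
\end{equation}

We next bound the sets $U_i$. Choose $\eta$ so that $(1-\eta)^2(1+\epsilon/2)>1$, and let $a=\lfloor\eta u\rfloor$. Then $a\gg\log n$ and $1-e^{-ak/p}\ge(1-\eta)ak/p$. Apply Markov's inequality to the number of $a$-subsets of $U_i$. By Lemma \ref{lem:conj},
\[
\P(\mathcal E,\ |U_i|>u)\le\binom pa\binom{\lceil u\rceil}a^{-1}e^{-(1-\eta)^2\lambda a}\le\big(2k\,e^{-(1-\eta)^2\lambda}\big)^a\le e^{-a}.
\]
So w.p.a.1, $\mathcal E$ holds and $\max_i|U_i|\le u$. Condition on linked conjunction pairs for which this is the case.

After aligning signs, a completion differs from $z_i$ on a set $A_i\subset U_i$. If it is wrong, the $A_i$ are not all equal. The numbers $\delta_{ij}=|A_i\triangle A_j|^{1/2}$ satisfy the triangle inequality. Let $j^*$ minimize $\sum_i\delta_{ij}$, and let $\Sigma>0$ be the minimum. Then $\sum_{i<j}\delta_{ij}\ge n\Sigma/2$. Since $\delta_{ij}\le\delta_{ij^*}+\delta_{jj^*}$, the linked conjunction pairs contribute at most $\eta n\Sigma\le n\Sigma/4$ to this sum.

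The completion is accepted only if no unused pair $(i,j)$ detects $A_i\triangle A_j$. By \eqref{eq:psi}, this has probability at most $e^{-\Lambda\Sigma}$, where $\Lambda=c_1d_1\sqrt{L/p}/2$. Take $C_1=8/c_1$. Since $\beta_n\sqrt{L/p}\gg\sqrt{p/L}$, we have $\Lambda\ge2\sqrt{2u}+4\log n$.

Acceptance depends only on the sets $A_i\triangle A_{j^*}\subset U_i\cup U_{j^*}$, and $\Sigma$ is the sum of the square roots of their sizes. For each $i$, there are at most $(2eu/a)^a\le e^{2\sqrt{2ua}}$ such sets of size $a$. A union bound over $j^*$ and these sets bounds the error probability by
\[
n\Big[\Big(1+\sum_{1\le a\le2u}e^{-4\sqrt a\log n}\Big)^n-1\Big]\le n\big[(1+n^{-3})^n-1\big]\to0.
\]

If $p/p_0\to\infty$, \eqref{eq:extra} shows that the degree is at most $(1+\epsilon)\beta_n$. This proves part 2. If $p\asymp p_0$, then $\sqrt{p/L}\log n\le3\alpha_n$, so the degree is at most $(2+3C_1)d_n^*$. Every subsequence has a further subsequence along which $p/p_0$ converges in $[0,\infty]$. Together with part 1, this shows that the best success probability at degree $(2+3C_1)d_n^*$ tends to one, which proves part 3. \qed

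\subsection{Proof of Corollary \ref{cor}}

By \eqref{eq:dstar}, $\alpha_n=F(p/\log n)\log n$, where
\[
F(s)=\frac{1+\{(s\log2)\wedge1\}}2\vee\frac1{2\rho(1/s)}.
\]
The function $F$ is continuous and at least $1/2$. It equals 1 on $[1/\log2,1/D(1/2)]$ and is strictly increasing elsewhere. Also $F(K(c))=c$. Apply Theorems \ref{thm:lower}(1) and \ref{thm:upper}(1). \qed

\section{Some Technical Lemmas}

In the first two proofs we recode each coordinate as 0 or 1 so that a nonempty halfspace becomes
\[
H=\{x\in\{0,1\}^p:G(x)\ge0\},\qquad G(x)=b-\sum_lw_lx_l,\qquad b,w_l\ge0.
\]
Multiplying $G$ by a positive number does not change $H$. For a function $f$, let $\Delta_l$ be its value at $x_l=0$ minus its value at $x_l=1$.

\begin{lem}\label{lem:smooth}
For every halfspace $H$ of measure $m$, there is $f:\mathcal Q\to[0,1]$ with $f=1$ on $H$, $\E_\mu f\le4m$ and
\[
\sum_l\E_\mu\{f(x)-f(x^l)\}^2\le64m\log(1/m).
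\]
\end{lem}

\begin{proof}
Take $f=0$ if $m=0$ and $f=1$ if $m\ge1/4$. Otherwise let $f=1\wedge e^G$. As the scale of $G$ grows from 0 to $\infty$, the mean of $f$ decreases continuously from 1 to $m$. Choose the scale so that the mean is $4m$.

Put $v_l=1-e^{-w_l}$. Then $0\le\Delta_l\le v_l$, and $\Delta_l=v_lf(x)$ when $x_l=0$ and $x\notin H$. By monotonicity, $\E_\mu[f\one\{x_l=0\}]\ge2m$. Hence
\[
\E_\mu\Delta_l\ge2v_l\,\E_\mu[f\one\{x_l=0,\ x\notin H\}]\ge2mv_l,\qquad
\E_\mu\Delta_l^2\le v_l\E_\mu\Delta_l\le\frac{(\E_\mu\Delta_l)^2}{2m}.
\]
Under the law with density $f/(4m)$, the sign $1-2x_l$ has mean $r_l=\E_\mu\Delta_l/(8m)$. This law has relative entropy at most $\log(1/m)$. So \eqref{eq:sub} gives $\sum_lr_l^2\le2\log(1/m)$, and $\sum_l\E_\mu\Delta_l^2\le32m\sum_lr_l^2\le64m\log(1/m)$.
\end{proof}

\begin{lem}\label{lem:tc}
There is an absolute constant $C$ such that every halfspace $H$ of measure $m>0$ satisfies
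\[
\TC(H):=\log(1/m)-\sum_lD(r_l(H))\le\log\log(e/m)+C.
\]
\end{lem}

\begin{proof}
Let $\nu$ be the uniform law on $H$. Then $\TC(H)$ is the relative entropy of $\nu$ with respect to the product of its marginals. Hence $\TC(H)\le\KL(\nu\|Q)$ for every product law $Q$. If $m\ge1/2$, take $Q=\mu$.

Otherwise let $Q(x)\propto e^{G(x)}$. As the scale of $G$ grows, $Q(H)$ moves continuously from $m$ to 1. Choose the scale so that $Q(H)=1/2$. Put
\[
\tau=\E_Q[e^{-G}\one_H],\qquad v_l=\tanh(w_l/2),\qquad V=\sum_lv_l^2.
\]
Then $\nu=Qe^{-G}\one_H/\tau\le Q/\tau$.

We bound $\tau$ from below using $f=(1-e^{-G})\one_H$. This function has $Q$-mean $1/2-\tau$ and vanishes on a set of $Q$-measure $1/2$. Therefore $\Var_Q(f)\ge(1/2-\tau)^2\ge1/4-\tau$. At a point $x$ with $x_l=0$, we have both
\[
0\le\Delta_l\le(e^{w_l}-1)e^{-G(x)}\one_H(x)\qquad\text{and}\qquad\Delta_l\le1-e^{-w_l}\le2v_l.
\]
Since $Q(x_l=1)=1/(1+e^{w_l})$, the Efron--Stein inequality gives
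\[
\Var_Q(f)\le\sum_l\frac{\E_Q[\one\{x_l=0\}\Delta_l^2]}{1+e^{w_l}}\le2\tau V.
\]
Thus $1/\tau\le4(1+2V)$.

It remains to bound $V$. Summing the geometric mean of the bounds $\nu\le Q/\tau$ and $\nu\le\mu/m$ over the cube gives
\[
m\tau\le\Big(\sum_x\sqrt{Q(x)\mu(x)}\Big)^2=\prod_l\frac{1+\sqrt{1-v_l^2}}2\le e^{-V/4}.
\]
So $e^{V/4}\le4(1+2V)/m$, which implies $V\le C\log(e/m)$. Finally, $\KL(\nu\|Q)\le\log(1/\tau)\le\log\{4(1+2V)\}$.
\end{proof}

\begin{lem}\label{lem:conj}
In the network \eqref{eq:clean}, suppose that $p\le n$ and $\lambda=d_2k/p\to\infty$. Fix $\eta\in(0,1/4)$. Let $\mathcal E$ be the event that every node is in at most $\eta n$ linked conjunction pairs and that, for all $i$ and $l$, the graph $G_l-i$ has a component with at least $(1-\eta)n$ nodes. Then $\P(\mathcal E)\to1$. Moreover, for every $i$ and every $A\subset[p]$ of size $a\ge1$,
\[
\P(\mathcal E,\ A\subset U_i)\le\exp\{-(1-\eta)d_2(1-e^{-ak/p})\}.
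\]
\end{lem}

\begin{proof}
The first requirement fails with probability at most $n2^n(d_2/n)^{\eta n}\to0$. Each $G_l$ has independent edges with probability $\lambda/n$. If $G_l-i$ has no component of the required size, its components can be grouped into two sides with at least $\eta n^2/4$ pairs between them. So the second requirement fails with probability at most $np2^ne^{-\eta\lambda n/4}\to0$.

Condition on the pairs that do not contain $i$, and suppose that the large components $C_l$ of the graphs $G_l-i$ exist. Let $A_j=\{l\in A:j\in C_l\}$, so that $\sum_j|A_j|\ge(1-\eta)na$. If $(i,j)$ is a linked conjunction pair and $I_{ij}$ meets $A_j$, then $A\not\subset U_i$. These events are independent across $j$. By concavity, the $j$th has probability at least
\[
\frac{d_2}n\big(1-e^{-|A_j|k/p}\big)\ge\frac{d_2}n\,\frac{|A_j|}a\,\big(1-e^{-ak/p}\big).
\]
Multiplying the probabilities of the complements gives the claim.
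\end{proof}

\begin{lem}\label{lem:ball}
Let $1\le t\le p$ have the parity of $p$, and put $\theta=t/p$. Let $\nu$ be the uniform law on $H=\{x\in\mathcal Q:\sum_lx_l\ge t\}$. For $1\le a\le p$, let $\psi(a)$ be the $\nu$-probability that reversing a fixed set of $a$ coordinates takes $x$ out of $H$. Then
\begin{enumerate}
\item $\psi(a)\ge\theta$;
\item $1-\psi(a)\le\exp\{-c_0(\theta\sqrt a+\theta^2a)\}$ for an absolute constant $c_0>0$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $x'$ be the reversed vector. Let $V$ be the sum of the $a$ chosen coordinates of $x$, and let $R$ be the sum of the others. Part 1 follows from
\[
2\mu(H)a\theta\le2\E_\mu[V\one_H(x)]=\E_\mu[V\{\one_H(x)-\one_H(x')\}]\le2a\mu(H)\psi(a).
\]

For part 2, condition on $V=v>0$. The $\nu$-probability that $x'\in H$ is then $\mu(R\ge t+v)/\mu(R\ge t-v)$. This is zero if $t+v>p-a$. Otherwise, by log-concavity and symmetry of the binomial law, it is at most $\mu(R=t+v)/\mu(R=|t-v|)$. For $s\ge0$ in the support of $R$,
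\[
\frac{\mu(R=s+2)}{\mu(R=s)}=\frac{p-a-s}{p-a+s+2}\le e^{-2(s+1)/p}.
\]
The product over $s=|t-v|,|t-v|+2,\dots,t+v-2$ is at most $e^{-2\theta v}$. Hence
\[
1-\psi(a)\le\E_\nu e^{-2\theta(V\vee0)}.
\]

Put $y=\theta\sqrt a$. Since $\mu(H\mid V=v)$ is nondecreasing in $v$, the law of $V$ under $\nu$ stochastically dominates that of $S_a$. The Paley--Zygmund inequality gives $\P(S_a\ge\sqrt a/2)\ge3/32$. Therefore
\[
\psi(a)\ge\tfrac3{32}(1-e^{-y}).
\]
Given $\sum_lx_l$, the variable $V$ is a sum of $a$ signs drawn without replacement, with mean at least $\theta a$. By Hoeffding (1963), such a sum falls $s$ or more below its mean with probability at most $e^{-s^2/(2a)}$. Taking $s=\theta a/2$ gives
\[
1-\psi(a)\le e^{-y^2/8}+e^{-y^2}\le2e^{-y^2/8}.
\]
Use the first bound for $y\le4$ and the second for $y>4$.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

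Abbe, E., A. S. Bandeira, A. Bracher, and A. Singer (2014). Decoding binary node labels from censored edge measurements: Phase transition and efficient recovery. \emph{IEEE Transactions on Network Science and Engineering} 1, 10--22.

Abbe, E., A. S. Bandeira, and G. Hall (2016). Exact recovery in the stochastic block model. \emph{IEEE Transactions on Information Theory} 62, 471--487.

Abbe, E. and C. Sandon (2015). Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery. \emph{Proceedings of FOCS}, 670--688.

Asadi, A. R., A. Davoodi, R. Javadi, and F. Parvaresh (2026). Exact recovery in the data block model. arXiv:2602.05852.

Chen, Y., C. Suh, and A. J. Goldsmith (2016). Information recovery from pairwise measurements. \emph{IEEE Transactions on Information Theory} 62, 5881--5905.

Gaudio, J. and A. Jin (2026). Exact recovery in the geometric hidden community model. arXiv:2601.17591.

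Graham, B. S. (2017). An econometric model of network formation with degree heterogeneity. \emph{Econometrica} 85, 1033--1063.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.

Impagliazzo, R., C. Moore, and A. Russell (2014). An entropic proof of Chang's inequality. \emph{SIAM Journal on Discrete Mathematics} 28, 173--176.

Keller, N. and O. Klein (2019). Biased halfspaces, noise sensitivity, and local Chernoff inequalities. \emph{Discrete Analysis}. arXiv:1710.07429.

Ma, S., L. Su, and Y. Zhang (2020). Detecting latent communities in network formation models. arXiv:2005.03226.

Mossel, E., J. Neeman, and A. Sly (2016). Consistency thresholds for the planted bisection model. \emph{Electronic Journal of Probability} 21, 1--24.

Shannon, C. E., R. G. Gallager, and E. R. Berlekamp (1967). Lower bounds to error probability for coding on discrete memoryless channels. I. \emph{Information and Control} 10, 65--103.

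Shokrollahi, A. (2006). Raptor codes. \emph{IEEE Transactions on Information Theory} 52, 2551--2567.

Talagrand, M. (1996). How much are increasing sets positively correlated? \emph{Combinatorica} 16, 243--258.

\endgroup
\end{document}
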